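# Poisson shot noise removal under the normalized error: exact constants and non-adaptation for positive Hölder images

Claude

*Autonomous unpublished manuscript*

**Abstract** Low-light denoisers are often compared by their Normalized Mean Integrated Square Error (NMISE), while the convergence theorems of Jin, Grama and Liu for their oracular non-local algorithm concern the mean square error. We determine how far such theorems can be extended to the NMISE. We consider bounded, strictly positive images with Hölder exponent $\beta\in(0,1]$ and constant $L$, observed at $n$ pixels. On this class no filter has a worst-case expected NMISE tending to zero. In probability, the minimax NMISE is asymptotic to $A_n=L^{2/(\beta+2)}(\ln n/(\beta^2n))^{\beta/(\beta+2)}$. Moreover, every filter whose NMISE is bounded in probability, uniformly over the class, has an error of at least $(1-o(1))B_n$ on some *constant* image, where $B_n=(\frac{\beta+1}{2\beta+4})^{\beta/(\beta+2)}A_n$. Hence no filter attains the minimax rate for two different exponents. An explicit filter, which uses $\beta$ and $L$, comes within any prescribed factor $\theta>1$ of both bounds at once.

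**Keywords** Poisson shot noise · normalized error · minimax constant · adaptation · non-local means

## 1 Introduction

When few photons reach a detector, the count at a pixel is a Poisson variable whose variance equals the unknown intensity. An error that is harmless in a bright area can then be serious in a dark one. For this reason low-light denoisers are often compared through the NMISE, which divides the squared error at each pixel by the true intensity [7, 8, 18].

Jin, Grama and Liu [8] adapt the non-local means filter [2] to this noise. For an image with $n$ pixels and Hölder exponent $\beta\in(0,1]$, they prove that an oracle version of their filter has mean square error $O(n^{-\beta/(\beta+1)})$. Their main experimental comparison, however, uses the NMISE. For images bounded below by a positive constant the two errors are comparable. Their Hölder class imposes no such bound, which raises the question of whether the convergence theorem can be improved to cover the criterion of the experiments.

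In this paper we answer this question for bounded, strictly positive Hölder images. In expectation, no filter converges uniformly (Proposition 1). In probability, the filters of [8] have unbounded worst-case error (Proposition 2), but other filters converge. The best possible error is $A_n$, of order $(\ln n/n)^{\beta/(\beta+2)}$, and we find its exact constant (Theorems 1 and 3).

One might hope to do better on simple images. We show that a filter whose error is merely bounded in probability on the class must have error $B_n$, a fixed fraction of $A_n$, on a constant image. This constant is exact as well (Theorems 2 and 3). In particular, adaptation to the exponent is impossible.

The loss goes back to Clevenson and Zidek [3]. The closest minimax results that we know are those of Johnstone and MacGibbon [9, 10], who study its expectation for a Poisson vector in a bounded domain of fixed dimension. The special role of intensities of order $n^{-\beta/(\beta+2)}$ in the plane is known from work on small densities; see Patschkowski and Rohde [15], and Ray and Schmidt-Hieber [16] in dimension one. Exact constants on Hölder classes were obtained for the supremum norm by Korostelev [11] and Korostelev and Nussbaum [12]. To our knowledge, neither the rate nor the constant was known for the NMISE.

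Section 2 states the lower bounds, and Section 3 constructs the filter that attains them. Section 4 concludes. All proofs are in Section 5.

## 2 The lower bounds

### 2.1 Poisson noise model and notation

Let $\mathbf I=\{0,\frac1N,\dots,\frac{N-1}N\}^2$ and $n=N^2$. We observe independent counts $v(x)\sim\mathcal P(u(x))$, $x\in\mathbf I$. Write $\|\cdot\|$ for the supremum norm. Fix $\beta\in(0,1]$ and $L,\Gamma>0$.

**Definition 1** The class $\mathcal H=\mathcal H(\beta,L)$ consists of the images $u:[0,1]^2\to(0,\Gamma]$ such that $|u(x)-u(y)|\le L\|x-y\|^\beta$ for all $x,y$.

A *filter* is any function $\hat u:\mathbf I\to\mathbb R$ computed from $v$. Its error is
$$
\mathrm{NMISE}=\frac1n\sum_{x\in\mathbf I}\frac{(\hat u(x)-u(x))^2}{u(x)} .
$$
The two critical levels are
$$
A_n=L^{\frac2{\beta+2}}\Big(\frac{\ln n}{\beta^2n}\Big)^{\frac\beta{\beta+2}},\qquad B_n=\Big(\frac{\beta+1}{2\beta+4}\Big)^{\frac\beta{\beta+2}}A_n .
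$$
Put $\psi=L^{2/(\beta+2)}n^{-\beta/(\beta+2)}$ and $\Lambda=n\psi$. With an intensity level $a>0$ we associate
$$
r=(a/L)^{1/\beta},\qquad K=K(a)=nar^2=(a/\psi)^{(\beta+2)/\beta}. \tag{1}
$$
An image can fall from $a$ to almost zero over the distance $r$. At level $a$, a square of side $r$ receives about $K$ photons. Finally let
$$
\kappa=\frac{2\beta^2}{\beta+2},\qquad \chi=\frac{4\beta^2}{(\beta+1)(\beta+2)} .
$$
Since $2\kappa+\chi=4\beta^2/(\beta+1)$, we have
$$
\kappa K(A_n)=(2\kappa+\chi)K(B_n)=\frac{2\ln n}{\beta+2}=\ln\Lambda+O(1). \tag{2}
$$

### 2.2 The expected error and the non-local filters

The first statement explains why we work in probability.

**Proposition 1** *As $n\to\infty$,*
$$
\inf_{\hat u}\sup_{u\in\mathcal H}\mathbb E_u\,\mathrm{NMISE}\ \longrightarrow\ \max_{0<t\le\Gamma}te^{-t}.
$$

The lower bound rests on a classical feature of this loss (see [3]): an estimator with bounded risk must vanish wherever the count is zero.

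The filters of [8] average $v$ over a $D\times D$ window, with weights proportional to $e^{-\rho^2/H^2}$. For the oracle, $\rho=|u(x)-u(x_0)|$. For the realisable filter, $\rho$ is estimated from patches.

**Proposition 2** *Let $D\ge3$. Consider the realisable filter of [8], with any patch size and positive bandwidth, or the oracle, with $H$ bounded below by some $\gamma_n>0$ not depending on $u$. Then $\sup_{u\in\mathcal H}\mathbb P_u(\mathrm{NMISE}>t)\to1$ for every $t$.*

Both propositions are proved in Section 5.2.

### 2.3 The error in probability

**Theorem 1** *For every $\theta\in(0,1)$,*
$$
\inf_{\hat u}\ \sup_{u\in\mathcal H,\ u\ge1/n}\ \mathbb P_u(\mathrm{NMISE}\ge\theta A_n)\longrightarrow1 .
$$

The proof is in Section 5.4. Its mechanism is as follows. A dark conical hole in a background of level $a$ produces counts typical of the background with probability about $e^{-\kappa K}$, and there is room for about $\Lambda$ holes. Below $A_n$, a filter that restores the background will therefore also brighten some holes. The cones and the logarithm recall [11, 12]. Here, however, the error concerned is an integrated one.

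**Definition 2** A sequence of filters is *stable* on $\mathcal H$ if
$$
\lim_{t\to\infty}\limsup_{n\to\infty}\sup_{u\in\mathcal H}\mathbb P_u(\mathrm{NMISE}>t)=0 .
$$

Stability does not require convergence. The filter that returns a black image is stable, and its error on the constant image $u\equiv a$ is $a$. Below the level $B_n$, no stable filter does better.

**Theorem 2** *Let a sequence of filters be stable on $\mathcal H$, and let $\theta,\zeta\in(0,1)$. On the constant image $u\equiv a=\theta B_n$,*
$$
\mathbb P_u\big(\mathrm{NMISE}\ge(1-\zeta)a\big)\longrightarrow1 .
$$
*It suffices to assume stability over the images of $\mathcal H$ with $u\ge n^{-2}$.*

The proof is in Section 5.5. It uses about $e^{\kappa K}$ holes, just enough for one of them to resemble the background. Ingster's second moment method [6] shows that they cannot be detected while $e^{(2\kappa+\chi)K}\ll\Lambda$.

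Constant images belong to every Hölder class, and $\beta/(\beta+2)$ increases with $\beta$. This gives the following consequence.

**Corollary 1** *Let $\beta<\beta'\le1$ and $L'>0$. A sequence of filters that is stable on $\mathcal H(\beta,L)$ has, on $\mathcal H(\beta',L')$, a worst-case error in probability that exceeds $A_n(\beta',L')$ by a power of $n$. If it is stable on $\mathcal H(\beta,L)$ for every $\beta\in(0,1]$, it converges at no polynomial rate, even uniformly over constant images.*

For pointwise mean square error, adaptation costs only a logarithm (Lepski [13]). Corollary 1 is closer to Low's theorem [14] on confidence intervals, although it concerns point estimation.

## 3 A filter that attains both bounds

### 3.1 Selection of the bright pixels

Let $\bar u(x)$ be the mean of $v$ over the pixels within distance $h=(\psi/L)^{1/\beta}$ of $x$. Our filter equals $\bar u$ on a set $\mathcal B$ of pixels declared bright, and equals zero elsewhere.

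Fix small numbers $\varepsilon>0$ and $\eta\in(0,\frac12)$. Define on $\mathbb R^2$
$$
k_0(s)=\beta\ln^+\frac1{\|s\|},\qquad \varphi(s)=\frac1{\eta^2}\Big(1-\frac{|s_1|}\eta\Big)^+\Big(1-\frac{|s_2|}\eta\Big)^+,\qquad k=k_0*\varphi .
$$
The kernel $k$ is continuous, non-negative, even in each coordinate, and zero for $\|s\|\ge2$.

Given a level $a$, with $r$ and $K$ as in (1), cut $\mathbf I$ into square blocks of side $\lceil\eta rN\rceil$ pixels. The blocks of the last row and column may be truncated. Choose one pixel in each block, called its *site*, and let $z(x)$ be the site of the block of $x$. Then $\|x-z(x)\|\le\eta r$. A site is *interior* if it is at distance at least $3r$ from the boundary of the unit square. Put
$$
T(z)=\sum_{y\in\mathbf I}k\Big(\frac{y-z}r\Big)v(y),\qquad m=\sum_{t\in\mathbb Z^2/N}k(t/r).
$$
The site $z$ *passes* if $T(z)\ge(1-\eta)am$. Let $\mathcal B(a)$ be the set of pixels whose site passes. Let $\mathcal B^\circ(a)$ be the set of those whose site passes and is interior.

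### 3.2 A test of flatness

To reach $B_n$ we must select at a lower level than is safe for all images. We do so only after testing that the whole image is close to the constant $a$.

For the first statistic, cut $\mathbf I$ into square tiles of side $\lceil rK^{-2/\beta}N\rceil$ pixels, and discard the truncated ones. Let $V_j$ be the total count in tile $j$, and let $\nu$ be $a$ times the number of pixels in a tile. Set
$$
X=\sum_j\big[(V_j-\nu)^2-V_j\big].
$$
For the second, let $c(s)=\min\{1,2\eta^\beta+\|s\|^\beta\}$. For an interior site $z$, write $c_y=c((y-z)/r)$ and set
$$
Z(z)=\prod_y c_y^{\,v(y)}e^{a(1-c_y)},\qquad W(z)=Z(z)-1-\sum_y(1-c_y)(a-v(y)).
$$
The level $a$ is *accepted* if
$$
X\le\tau_1:=\Lambda^{1/2}e^{\varepsilon K}\quad\text{and}\quad\sum_{z\text{ interior}}W(z)\le\tau_2:=\Lambda^{1/2}e^{(\chi/2+\varepsilon)K}.
$$

Here $Z(z)$ is the likelihood ratio of a hole, as in the detection of sparse mixtures [1, 5, 6]. In our problem the alternative is an arbitrary Hölder image, whose bright parts might compensate for its holes. The linear term in $W$ makes $\mathbb E_uW\ge0$ for every image. Together with the bound on $X$, this rules out such compensation.

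### 3.3 The algorithm and its convergence

Given $\theta>1$, let $a_1=\theta^{1/3}B_n$, $a_2=\theta^{1/3}A_n$ and $\delta=\psi\Lambda^{-1/3}$.

**Algorithm 1**

1. Compute $\bar u$ and set $\mathcal B=\mathcal B(a_2)$.
2. Let $\hat a$ be the multiple of $\delta$ nearest to the mean of $v$ over $\mathbf I$. If $a_1\le\hat a\le3a_2$ and the level $\hat a$ is accepted, replace $\mathcal B$ by $\mathcal B\cup\mathcal B^\circ(\hat a)$.
3. Return $\hat u=\bar u\,\mathbf 1_{\mathcal B}$.

**Theorem 3** *For every $\theta>1$ there are $\varepsilon,\eta>0$, depending only on $\theta$ and $\beta$, such that Algorithm 1 satisfies*
$$
\sup_{u\in\mathcal H}\mathbb P_u(\mathrm{NMISE}>\theta A_n)\to0\qquad\text{and}\qquad\sup_{u\in\mathcal H,\ u\text{ constant}}\mathbb P_u(\mathrm{NMISE}>\theta B_n)\to0 .
$$

The proof is in Section 5.6. The constant in $A_n$ is attained because $k_0$ is positive definite. For the Euclidean norm this property is known from multiplicative chaos [17], and we verify it below for the supremum norm in the plane. We use it as in the linear programming bound for packings [4].

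## 4 Conclusion

On positive Hölder images, the rate $n^{-\beta/(\beta+1)}$ of [8] does not carry over to the NMISE, for any filter. In probability, the exact limit is $A_n$ over the class, and $B_n$ over constant images for stable filters. One filter approaches both, and its dependence on $\beta$ cannot be removed.

The lower bounds come from very dark pixels, and do not apply to images bounded below by a fixed positive constant. The upper bounds do not cover images with exact zeros, for which [8] changes the normalization. All results are asymptotic, and we make no claim about numerical performance.

## 5 Appendix: Proofs of the main results

### 5.1 Conventions

In Sections 5.3–5.6, $n$ is large and every level satisfies $a\asymp A_n$. Hence
$$
K\asymp\ln n,\qquad \psi=o(a),\qquad r^{-2}=\Lambda K^{-2/(\beta+2)}=\Lambda e^{o(K)},
$$
and $rN=(K/a)^{1/2}$ exceeds a positive power of $n$. Constants $C$ may depend on the fixed parameters, but not on $n$, $u$ or $a$. All $o(\cdot)$ terms are uniform in $u$ and $a$. So is the phrase "with high probability" (w.h.p.), which means with probability tending to one.

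If $f$ is continuous with compact support, Riemann summation gives
$$
a\sum_{t\in\mathbb Z^2/N}f(t/r)=\Big(\int f+o(1)\Big)K. \tag{3}
$$
Let $c_0(s)=\min\{1,\|s\|^\beta\}$, so that $k_0=\ln(1/c_0)$. From $\int f(\|s\|)\,ds=\int_0^\infty8tf(t)\,dt$ we obtain
$$
\int k_0=2\beta,\qquad\int(1-c_0)=\frac{4\beta}{\beta+2}=2\beta-\kappa,\qquad\int(1-c_0)^2=\chi, \tag{4}
$$
$$
\int(e^{k_0}-1)=\frac{4\beta}{2-\beta}\le4,\qquad \iota:=\int c_0(c_0\ln c_0-c_0+1)=\frac{\kappa}{(\beta+1)^2}<\kappa. \tag{5}
$$

### 5.2 Proofs of Propositions 1 and 2

*Proposition 1.* Suppose that $\hat u$ has finite worst-case risk. Fix a pixel $x$ and a configuration of counts with $v(x)=0$. Consider the images $\min\{\Gamma,b+L\|\cdot-x\|^\beta\}$ as $b\downarrow0$. The probability of the configuration tends to a positive limit, while its loss is at least $(\hat u(x)-b)^2/(nb)$. Thus $\hat u(x)=0$ whenever $v(x)=0$, and the risk on the image $u\equiv t$ is at least $te^{-t}$.

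Conversely, let $\tilde u(x)$ be the mean of $v$ over the pixels $y\ne x$ within distance $n^{-1/(2\beta+2)}$ of $x$. It is independent of $v(x)$, and its mean square error is $O(n^{-\beta/(\beta+1)})$. Writing $u=u(x)$, the risk of $\tilde u(x)\mathbf 1_{\{v(x)\ge1\}}$ at $x$ is
$$
ue^{-u}+\frac{1-e^{-u}}u\,\mathbb E(\tilde u(x)-u)^2\le ue^{-u}+O(n^{-\beta/(\beta+1)}).\qquad\square
$$

*Proposition 2.* Take $u_b(x)=b+L\,\mathrm{dist}(x_1,\frac2N\mathbb Z)^\beta$, which lies in $\mathcal H$ for large $N$ and small $b$. Suppose that a pixel in an odd column has a positive count. Its left neighbour $x_0$ has intensity $b$, whereas $\hat u(x_0)$ is at least a positive number that does not depend on $b$. On such a configuration the NMISE tends to infinity as $b\downarrow0$. By Fatou's lemma,
$$
\liminf_{b\downarrow0}\mathbb P_{u_b}(\mathrm{NMISE}>t)\ge1-\exp\big(-LN^{1-\beta}\lfloor N/2\rfloor\big),
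$$
and the right side tends to one. $\square$

### 5.3 A random image with holes

Fix a level $a$, a number $0<b\le1/n$ and a probability $p$. The *hole* centred at a pixel $y$ is the image
$$
u_y(x)=\min\big\{a,\ b+L\big((\|x-y\|-r/K)^+\big)^\beta\big\}.
$$
It equals $b$ for $\|x-y\|\le r/K$, and equals $a$ for $\|x-y\|\ge2r$.

Place in $\mathbf I$ a grid of $M=\lfloor N/\ell\rfloor^2$ disjoint square cells of side $\ell=\lceil KrN\rceil$ pixels. Then $M=\Lambda e^{o(K)}$. For a cell $Q$, let $Q^\circ$ consist of the pixels whose $3r$-neighbourhood in $\mathbb Z^2/N$ lies in $Q$. Independently, each cell receives with probability $p$ one hole, centred uniformly in $Q^\circ$.

Let $u$ be the minimum of $a$ and the chosen holes. Then $u\in\mathcal H$ and $u\ge b$. Write $\mathbb P$ for the joint law of $(u,v)$, and $\mathbb P_a$ for the law of $v$ under the constant image $a$. Under $\mathbb P$ the cells are independent, and they remain so given $v$.

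For $y\in Q^\circ$, let $\mathcal L_y=d\mathbb P_{u_y}/d\mathbb P_a$. It depends only on the counts in $Q$, and its law under $\mathbb P_a$ does not depend on $y$.

**Lemma 1** *Under $\mathbb P_a$, $K^{-1}\ln\mathcal L_y\to-\kappa$ in probability, and $\mathbb E_a\mathcal L_y^2=e^{(\chi+o(1))K}$.*

*Proof* Write $u_y(x)=a\,g((x-y)/r)$. Then $g\to c_0$ uniformly, and $g(s)=1$ for $\|s\|\ge2$. We have $\mathbb E_a\mathcal L_y^2=\exp(a\sum(1-g)^2)$, so the second claim follows from (3) and (4).

The square $\|x-y\|\le2r/K$ receives $O(1/K)$ photons on average, hence none w.h.p. On that event
$$
\ln\mathcal L_y=a\sum(1-g)-\sum_{\|x-y\|>2r/K}v(x)\ln(1/g).
$$
The first term is $(2\beta-\kappa+o(1))K$. For $\|s\|>2/K$ we have $\ln(1/g(s))\le\beta\ln^+(2/\|s\|)$, which is square integrable. The mesh $1/(rN)$ is $o(1/K)$, so dominated convergence applies to the Riemann sums. The last sum therefore has mean $(2\beta+o(1))K$ and variance $O(K)$. Chebyshev's inequality gives the first claim. $\square$

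**Lemma 2** *Fix $\varepsilon>0$ and $\zeta\in(0,1)$, and put $q=pe^{-(\kappa+\varepsilon)K}$. Suppose that $p\to0$ and $qM\to\infty$. For a filter $\hat u$, let $U=\{x:\hat u(x)\ge\zeta a\}$. Then, uniformly in $\hat u$,*
$$
\mathbb P\Big(|U|>\zeta n,\ \ \mathrm{NMISE}<\frac{\zeta^3qa^2}{16\,b}\Big)\to0 .
$$

*Proof* Call a pixel central if its $4r$-neighbourhood lies in a cell. All but $o(n)$ pixels are central. For a central $x\in Q$, Bayes' formula gives
$$
\pi(x):=\mathbb P(u(x)=b\mid v)=\frac{p\,|Q^\circ|^{-1}\sum_{\|y-x\|\le r/K}\mathcal L_y}{1-p+p\,|Q^\circ|^{-1}\sum_{y\in Q^\circ}\mathcal L_y}.
$$
Condition on the event that $Q$ has no hole, which has probability $1-p$. The denominator then has mean one, so it is at most $K$ w.h.p. By Lemma 1 and Markov's inequality, w.h.p. at least half of the $\mathcal L_y$ in the numerator exceed $e^{-(\kappa+\varepsilon/2)K}$. The numerator has at least $(rN/K)^2$ terms, and $|Q^\circ|\le4(KrN)^2$. Hence w.h.p.
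$$
\pi(x)\ge\frac{p\,e^{-(\kappa+\varepsilon/2)K}}{8K^5}\ge q .
$$
So the set $G$ of central pixels with $\pi(x)\ge q$ satisfies $\mathbb E|\mathbf I\setminus G|=o(n)$. Outside an event of probability $o(1)$, $|U|>\zeta n$ implies $|U\cap G|\ge\zeta n/2$.

Fix $v$ with $|U\cap G|\ge\zeta n/2$, and let $Y$ be the number of $x\in U\cap G$ with $u(x)=b$. Given $v$, $Y$ is a sum over cells of independent variables in $[0,\ell^2]$. Its conditional mean $\bar Y$ is at least $q\zeta n/2$, and its conditional variance is at most $\ell^2\bar Y$. Thus
$$
\mathbb P(Y<\bar Y/2\mid v)\le\frac{4\ell^2}{\bar Y}\le\frac8{\zeta qM}\to0 .
$$
Each pixel counted by $Y$ contributes at least $(\zeta a-b)^2/(nb)\ge\zeta^2a^2/(4nb)$ to the NMISE. The lemma follows. $\square$

### 5.4 Proof of Theorem 1

Choose $\theta'\in(\theta,1)$. Then choose $\zeta$ with $(1-\zeta)^4\theta'>\theta$, and $\varepsilon$ with $\theta'(\kappa+2\varepsilon)<\kappa$. Take $a=\theta'A_n$, $b=1/n$ and $p=1/K$.

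Since $K\le\theta'K(A_n)$, (2) gives $(\kappa+2\varepsilon)K\le\ln\Lambda$. Therefore $q\Lambda\ge e^{\varepsilon K}/K$. It follows that $qM\to\infty$ and $qa/b\ge q\Lambda\to\infty$. By Lemma 2, outside an event of probability $o(1)$, $|U|>\zeta n$ implies $\mathrm{NMISE}\ge a$.

The expected number of pixels with $u(x)\ne a$ is at most $pn=o(n)$. So outside another event of probability $o(1)$, $|U|\le\zeta n$ implies that at least $(1-\zeta)^2n$ pixels have $u(x)=a$ and $\hat u(x)<\zeta a$. In that case $\mathrm{NMISE}\ge(1-\zeta)^4a$.

Thus $\mathbb P(\mathrm{NMISE}\ge\theta A_n)\to1$, uniformly in $\hat u$. This probability is an average over images of $\mathcal H$ with $u\ge1/n$, which proves the theorem. $\square$

### 5.5 Proof of Theorem 2

Take $a=\theta B_n$, and choose $\varepsilon$ with $\theta(2\kappa+\chi+5\varepsilon)<2\kappa+\chi$. By (2), $(2\kappa+\chi+5\varepsilon)K\le\ln\Lambda$. Take $b=n^{-2}$ and $p=e^{(\kappa+2\varepsilon)K}/M$. By Lemma 1,
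$$
Mp^2\,\mathbb E_a\mathcal L_y^2=\Lambda^{-1}e^{(2\kappa+\chi+4\varepsilon+o(1))K}\to0 ,
$$
and in particular $p\to0$.

The likelihood ratio of one cell with respect to $\mathbb P_a$ is $1-p+p\bar{\mathcal L}$, where $\bar{\mathcal L}$ is the average of the $\mathcal L_y$. Its second moment is at most $1+p^2\mathbb E_a\mathcal L_y^2$. The likelihood ratio of the whole image therefore has second moment $1+o(1)$. Hence the laws of $v$ under $\mathbb P$ and $\mathbb P_a$ are at total variation distance $o(1)$.

Next, $qM=e^{\varepsilon K}\to\infty$. Also $qa^2/b\ge na^2\to\infty$, because $M\le n$ and $\beta/(\beta+2)\le\frac13$. For each fixed $t$, Lemma 2 gives
$$
\mathbb P(|U|>\zeta n)\le\mathbb P(\mathrm{NMISE}>t)+o(1).
$$
By stability the left side tends to zero. Since $U$ depends only on $v$, also $\mathbb P_a(|U|>\zeta n)\to0$. So on the constant image, $\mathrm{NMISE}\ge(1-\zeta)^3a$ w.h.p. As $\zeta$ is arbitrary, the theorem follows. $\square$

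### 5.6 Proof of Theorem 3

Choose $\varepsilon>0$ such that
$$
2\varepsilon<\kappa-\iota,\qquad\theta(\kappa-\varepsilon)>\kappa,\qquad\theta(2\kappa+\chi-10\varepsilon)>2\kappa+\chi. \tag{6}
$$
Then choose $\eta$ so small that $15\eta^\beta<\varepsilon$ and $1+\eta^\beta<\theta^{2/3}$, and that
$$
\Big|\int(1-c)^2-\chi\Big|<\frac\varepsilon2,\qquad\Big|\int c\,(c\ln c-c+1)-\iota\Big|<\frac\varepsilon2. \tag{7}
$$
There are at most $C\Lambda$ sites, and at most $C$ of them lie within $2r$ of any point. By (3) and (4), $am=(2\beta+o(1))K$.

Call a pixel *dark* if $u(x)<\psi$. Call a site dark if its block contains a dark pixel. For a dark site $z$ and every $y$,
$$
u(y)\le\psi+L(\eta r)^\beta+L\|y-z\|^\beta\le a\big(2\eta^\beta+\|(y-z)/r\|^\beta\big). \tag{8}
$$

The window of $\bar u$ contains at least $nh^2=1/\psi$ pixels. If $x$ is not dark, it follows that
$$
\mathbb E(\bar u(x)-u(x))^2\le\psi^2+(u(x)+\psi)\psi\le3\psi u(x).
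$$
Define the discarded mass $\mathcal D(\mathcal B)=n^{-1}\sum_{x\notin\mathcal B}u(x)$. On the event that $\mathcal B$ contains no dark pixel,
$$
\mathrm{NMISE}\le\mathcal D(\mathcal B)+\xi_0,\qquad\text{where }\xi_0\ge0\text{ and }\mathbb E\xi_0\le3\psi=o(B_n). \tag{9}
$$
Four lemmas control this event and the discarded mass.

**Lemma 3** *A dark site passes with probability at most $e^{-(\kappa-15\eta^\beta)K}$.*

*Proof* By (8) and (3),
$$
\ln\mathbb Ee^{T(z)}=\sum_yu(y)\big(e^{k((y-z)/r)}-1\big)\le(J+o(1))K,
$$
where $J=\int(2\eta^\beta+\|s\|^\beta)(e^{k(s)}-1)\,ds$. Jensen's inequality gives $e^k-1\le(e^{k_0}-1)*\varphi$, and $\varphi$ is supported in $\|s\|\le\eta$. With (4) and (5), this yields
$$
J\le\int(3\eta^\beta+\|s\|^\beta)(e^{k_0(s)}-1)\,ds\le12\eta^\beta+2\beta-\kappa .
$$
Thus $2\beta(1-\eta)-J\ge\kappa-14\eta^\beta$. Markov's inequality for $e^{T(z)}$ completes the proof. $\square$

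**Lemma 4** *If $f:\mathbf I\to\mathbb R$ vanishes outside the blocks of interior sites, then*
$$
\sum_{x,y}f(x)f(y)\,k\Big(\frac{x-y}r\Big)\ge\frac mn\Big(\sum_xf(x)\Big)^2 .
$$

*Proof* Write $k_0(s)=\beta\int_0^1\mathbf 1_{\{\|s\|\le t\}}\,dt/t$. For $\omega_1,\omega_2>0$, its Fourier transform is
$$
\widehat{k_0}(\omega)=\beta\int_0^1\frac{4\sin(t\omega_1)\sin(t\omega_2)}{\omega_1\omega_2}\,\frac{dt}t=\frac{2\beta}{\omega_1\omega_2}\int_{|\omega_1-\omega_2|}^{\omega_1+\omega_2}\frac{1-\cos w}w\,dw\ge0 .
$$
By symmetry and continuity, $\widehat{k_0}\ge0$ everywhere. Since $\widehat\varphi$ is non-negative and integrable, $k$ is positive definite.

So the finitely supported sequence $k(t/r)$, $t\in\mathbb Z^2/N$, has a non-negative Fourier series, equal to $m$ at frequency zero. Regard $\mathbf I$ as a discrete torus and periodize this sequence. The double sum does not change, because $f$ vanishes within $2r$ of the boundary. Apply Parseval's identity and keep only the frequency zero. $\square$

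**Lemma 5** *We have $\mathcal D(\mathcal B(a))\le(1+\eta^\beta)a+\xi$, where $\xi\ge0$ and $\mathbb E\xi=o(a)$. If $u$ is a constant at least $(1-\eta/2)a$, then $\mathbb E\,\mathcal D(\mathcal B(a))=o(a)$.*

*Proof* Let $\mu(z)=\mathbb ET(z)/m$. By the symmetry of $k$, the weights in $T(z)$ sum to at least $m/4$. If $z=z(x)$, they are carried by pixels $y$ with $\|y-x\|\le3r$, where $u(y)\ge u(x)-3a$. Hence
$$
u(x)\le4\mu(z(x))+3a .
$$
Call $z$ *low* if $\mu(z)<(1-\eta/2)a$. We distinguish three kinds of pixels.

Suppose that $z=z(x)$ is not low. Then $u(x)\le8\mu(z)$, and failing to pass implies $T(z)\le(1-\eta/2)m\mu(z)$. Since $\operatorname{Var}T(z)\le Cm\mu(z)$, Chebyshev's inequality gives
$$
u(x)\,\mathbb P(z\text{ does not pass})\le C/m=O(a/K).
$$

Pixels whose site is low and not interior have $u(x)\le7a$. There are $O(rn)$ of them, so they contribute $O(ar)$ to $\mathcal D$.

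Let $S$ be the set of pixels whose site is low and interior. It is empty under the hypothesis of the second claim, which is therefore proved. For $x\in S$, comparison of $u(x+t)$ with $u(z(x)+t)$ gives
$$
\sum_yk\Big(\frac{y-x}r\Big)u(y)\le m\big(\mu(z(x))+L(\eta r)^\beta\big)\le(1+\eta^\beta)am .
$$
Apply Lemma 4 to $f=u\mathbf 1_S$. Since $0\le f\le u$, we obtain $\frac mn(\sum f)^2\le(1+\eta^\beta)am\sum f$. Thus $n^{-1}\sum_{x\in S}u(x)\le(1+\eta^\beta)a$. $\square$

**Lemma 6** *Let $a\in[a_1,3a_2]$ be deterministic.*

*(i) If $u\equiv\lambda$ with $|\lambda-a|\le2\delta$, the level $a$ is accepted w.h.p.*

*(ii) If $u\in\mathcal H$ has more than $e^{(\kappa-\varepsilon)K}$ dark interior sites, the level $a$ is rejected w.h.p.*

*Proof* **Step 1: moments of $X$.** There are $\Lambda e^{o(K)}$ tiles, and $\nu\asymp K^{1-4/\beta}\le1$. Let $\nu_j=\mathbb EV_j$ and $\Theta=\sum_j(\nu_j-\nu)^2$. The Poisson moments give $\mathbb EX=\Theta$ and
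$$
\operatorname{Var}X=\sum_j\big(2\nu_j^2+4\nu_j(\nu_j-\nu)^2\big)\le\Lambda e^{o(K)}+8\Theta+4\Theta^{3/2}. \tag{10}
$$
Here we used $\nu_j^2\le2+2(\nu_j-\nu)^2$ and $\nu_j\le1+\Theta^{1/2}$.

**Step 2: moments of $W$.** Let $\sigma=\sum_y(1-c_y)(a-u(y))$. Then $\mathbb EZ(z)=e^\sigma$. Since $v\ge0$ and $c\le1$,
$$
\mathbb EW(z)=e^\sigma-1-\sigma\ge0,\qquad W(z)\ge Z(z)-CK. \tag{11}
$$
Call an interior site *regular* if $|u(y)-a|\le a/K$ at all pixels within distance $r$ of it. For a regular site,
$$
\mathbb EZ(z)^2=\exp\Big(a\sum(1-c_y)^2+\sum(1-c_y^2)(a-u(y))\Big)\le e^{(\chi+o(1))K},
$$
because $1-c\le1-c_0$. The linear part of $W(z)$ has variance $O(K)$. Sites more than $2r$ apart give independent terms. Hence
$$
\operatorname{Var}\sum_{z\text{ regular}}W(z)\le\Lambda e^{(\chi+o(1))K}=o(\tau_2^2). \tag{12}
$$

**Step 3: proof of (i).** Here $|\lambda-a|/a\le2\Lambda^{-1/3}$. So $\Theta\le\Lambda^{1/3}e^{o(K)}=o(\tau_1)$, and (10) gives $X\le\tau_1$ w.h.p. All interior sites are regular, with $|\sigma|\le CK\Lambda^{-1/3}$. Thus $\sum\mathbb EW(z)\le CK^2\Lambda^{1/3}=o(\tau_2)$, and (12) gives $\sum W(z)\le\tau_2$ w.h.p.

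**Step 4: reduction of (ii).** If $\Theta\ge2\tau_1$, then (10) gives $X>\tau_1$ w.h.p. Assume therefore that $\Theta<2\tau_1$.

On a tile, $u$ varies by at most $a/K^2$. So every irregular interior site lies within $r$ of a tile with $|\nu_j-\nu|\ge\nu/(2K)$. There are at most $8\tau_1K^2/\nu^2$ such tiles, hence at most $\tau_1e^{o(K)}$ irregular interior sites.

Dark interior sites are irregular, and $K\tau_1e^{o(K)}=o(\tau_2)$. By (11), the irregular sites contribute at least $\sum_{\rm dark}Z(z)-\tau_2$ to $\sum W(z)$, where the sum is over dark interior sites. By (11) and (12), the regular sites contribute at least $-\tau_2$ w.h.p. It remains to show that $\sum_{\rm dark}Z(z)>3\tau_2$ w.h.p.

**Step 5: the dark sites.** Fix a dark interior site $z$. Let $P_1$ and $P_2$ be the laws of independent Poisson counts with means $ac_y$ and $ac_y^2$ respectively. By (8), $u(y)\le ac_y$ wherever $c_y<1$. As $Z(z)$ is non-increasing in the counts, it is stochastically at least as large under $\mathbb P_u$ as under $P_1$. Moreover,
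$$
R:=\frac{dP_2}{dP_1}=Z(z)\exp\Big(-a\sum(1-c_y)^2\Big).
$$
Under $P_2$, $\ln R$ has mean $a\sum c_y(c_y\ln c_y-c_y+1)$ and variance $O(K)$. By (3) and (7), the event $E=\{|\ln R-\iota K|\le\varepsilon K\}$ has $P_2(E)\ge\frac12$. Hence $P_1(E)\ge\frac12e^{-(\iota+\varepsilon)K}$. On $E$ we have $Z(z)\ge e^{(\iota+\chi-2\varepsilon)K}$. Therefore
$$
\mathbb P_u\big(Z(z)\ge e^{(\iota+\chi-2\varepsilon)K}\big)\ge\tfrac12e^{-(\iota+\varepsilon)K}. \tag{13}
$$

Select at least $e^{(\kappa-\varepsilon)K}/C$ dark interior sites that are pairwise more than $2r$ apart. Their events in (13) are independent. The expected number that occur is at least $e^{(\kappa-\iota-2\varepsilon)K}/C$, which tends to infinity by (6). At least half that number occur w.h.p., and then
$$
\frac1{\tau_2}\sum_{\rm dark}Z(z)\ge\frac{e^{(\kappa+\chi-4\varepsilon)K}}{C\tau_2}=\frac1C\exp\frac{(2\kappa+\chi-10\varepsilon)K-\ln\Lambda}2 .
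$$
Since $a\ge a_1$ and $(\beta+2)/\beta\ge3$, we have $K\ge\theta K(B_n)$. By (2) and (6), the right side tends to infinity. $\square$

We can now prove the theorem.

**The set $\mathcal B$ contains no dark pixel w.h.p.** At level $a_2$ we have $K\ge\theta K(A_n)$. By Lemma 3, (2) and (6), the probability that some dark site passes is at most $C\Lambda e^{-(\kappa-\varepsilon)K}\to0$.

Next fix $a\in[a_1,3a_2]$. If there are at most $e^{(\kappa-\varepsilon)K}$ dark interior sites, then by Lemma 3 none of them passes w.h.p. If there are more, then by Lemma 6(ii) the level is rejected w.h.p. In both cases,
$$
\mathbb P_u\big(a\text{ is accepted and }\mathcal B^\circ(a)\text{ contains a dark pixel}\big)\to0. \tag{14}
$$
Let $\lambda$ be the mean of $u$ over $\mathbf I$. The mean of $v$ has expectation $\lambda$ and variance $\lambda/n$. If $\lambda>4a_2$, then $\hat a>3a_2$ w.h.p., and Step 2 of the algorithm adds nothing. Otherwise $\lambda/(n\delta^2)\le4(a_2/\psi)\Lambda^{-1/3}\to0$. Then w.h.p. $\hat a$ is one of the at most five multiples of $\delta$ within $2\delta$ of $\lambda$. Applying (14) to those that lie in $[a_1,3a_2]$ proves the assertion. So (9) holds w.h.p.

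**The bound over $\mathcal H$.** Since $\mathcal B\supset\mathcal B(a_2)$, (9) and Lemma 5 give w.h.p.
$$
\mathrm{NMISE}\le(1+\eta^\beta)\theta^{1/3}A_n+\xi+\xi_0 .
$$
We have $(1+\eta^\beta)\theta^{1/3}<\theta$ and $\mathbb E(\xi+\xi_0)=o(A_n)$. Markov's inequality gives the first claim.

**The bound over constant images.** Let $u\equiv\lambda$. There are three cases.

- If $\lambda\le\theta^{2/3}B_n$, then $\mathcal D(\mathcal B)\le\theta^{2/3}B_n$.
- If $\lambda>2a_2$, Lemma 5 at level $a_2$ gives $\mathbb E\,\mathcal D(\mathcal B)=o(B_n)$.
- Otherwise, w.h.p. $\hat a$ is one of at most five deterministic levels $a$ with $|a-\lambda|\le2\delta$, all lying in $[a_1,3a_2]$. Each is accepted w.h.p. by Lemma 6(i). For each, Lemma 5 gives $\mathbb E\,\mathcal D(\mathcal B^\circ(a))\le\mathbb E\,\mathcal D(\mathcal B(a))+O(\lambda r)=o(B_n)$. Hence $\mathcal D(\mathcal B)/B_n\to0$ in probability.

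In each case (9) gives $\mathrm{NMISE}\le\theta B_n$ w.h.p. $\square$
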